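# Dynamic Submodular Maximization at the Offline Ratio: Sliding Windows and Long-Lived Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic submodular maximization under a cardinality constraint $k$. Known efficient algorithms that support both insertions and deletions lose a constant factor against the offline problem. We remove this loss when elements are not short-lived. On a sliding window of size $n$, we maintain a $(2\sqrt3-3-\epsilon)\approx0.464$-approximation for non-monotone functions, matching the best known offline ratio, with $\mathrm{poly}(k,\log n)$ amortized queries for fixed $\epsilon$. For monotone functions, we maintain the optimal ratio $1-1/e-\epsilon$ deterministically with $2^{O(1/\epsilon)}\log(2k)$ amortized queries, and we prove that $2^{\Omega(1/\sqrt\epsilon)}$ are necessary. Both ratios extend to arbitrary, unknown deletion orders at an extra cost of $\tilde O(n/L)$, where $L$ is the shortest lifetime of an element. For monotone functions, this factor is optimal up to logarithms.

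## 1. Introduction

Choosing $k$ items that maximize a submodular function is a standard formulation of summarization, feature selection and diverse recommendation. When redundancy is penalized, the function is non-monotone. In the dynamic problem, items are inserted and deleted, and an algorithm must keep a good solution while making few oracle queries per update.

Offline, the optimal ratio for monotone functions is $1-1/e$ (Nemhauser & Wolsey, 1978). For non-monotone functions, the best known ratio is
$$\alpha=2\sqrt3-3\approx0.464$$
(Aggarwal & Du, 2026). Dynamic algorithms fall well short of both. For monotone functions, they reach $1/2-\epsilon$ (Lattanzi et al., 2020; Monemizadeh, 2020). For non-monotone functions, Banihashem et al. (2026) turn an offline ratio $a$ into the dynamic ratio $a/(1+a)$. This gave them $0.277$, and it gives about $0.317$ with $a=\alpha$. Their algorithm maintains an execution of a one-pass streaming algorithm and inherits its loss.

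Must a dynamic algorithm lose anything? For monotone functions and unrestricted updates, Chen & Peng (2022) showed that it must. However, their hard sequences repeatedly insert a few elements and delete them almost at once. Data that expires with age does not behave this way. Even so, no ratio above $1/2$ was known for a sliding window, the basic model of such data.

We show that short-lived elements are the only obstacle. Let $n$ bound the number of active elements, and suppose that every element stays for at least $L$ updates.

| Function | Ratio | Amortized queries, sliding window | Amortized queries, any deletion order |
|---|---|---|---|
| Non-monotone | $2\sqrt3-3-\epsilon$ | $O_\epsilon(1)\cdot(k\log n)^{O(1)}$ | $\frac nL\,k^{O(1)}(\log n)^{O_\epsilon(1)}$ |
| Monotone | $1-1/e-\epsilon$ | $2^{O(1/\epsilon)}\log(2k)$ | $\frac nL(\epsilon^{-1}\log n)^{O(1/\epsilon)}$ |
| Monotone, lower bound | $1-1/e-\epsilon$ | $2^{\Omega(1/\sqrt\epsilon)}$ | $\tilde\Omega(n/L)$ |

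The non-monotone ratio is within $0.007$ of the offline hardness bound $0.4705$ (Aggarwal & Lu, 2026). We know of no earlier algorithm that attains it with sublinear amortized queries, even with insertions only. The exponential lower bound separates sliding windows from insertion-only sequences, where $O(\epsilon^{-2}\log(k/\epsilon))$ queries suffice (Chen & Peng, 2022).

The non-monotone result has two limitations. Its constant is triply exponential in $1/\epsilon^2$, and it relies on an inequality of Aggarwal & Du whose proof is partly computer-checked. The monotone results depend on neither.

Our starting point is that one small batch of greedy choices needs to be replaced only rarely. It therefore suffices to reach the offline ratio with a number of batches that depends on $\epsilon$ alone. For monotone functions, this is simple. For non-monotone functions, we run online gradient ascent on a small core and answer each step by a local search over the other elements. A set of outside elements can destroy value together although none does so alone. We catch such sets with an incremental data structure for approximate submodular *minimization*.

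### 1.1. Related Work

Sliding-window submodular maximization was introduced by Chen et al. (2016) and Epasto et al. (2017), with ratios up to $1/2-\epsilon$. Those papers also limit memory, whereas we count only queries. Peng & Rubinstein (2023) transfer insertion-only algorithms with worst-case update bounds to sliding windows. Applied to one-pass algorithms, this inherits the one-pass barrier, which is $1/2$ for monotone functions (Feldman et al., 2020). See arXiv:2612.11684 for one-pass results on non-monotone functions. Buchbinder et al. (2025) study sliding windows with low recourse. Chen & Peng (2022) obtained $1-1/e-\epsilon$ for monotone functions under insertions only, and our monotone algorithm uses their threshold.

Several other ingredients have precedents.

- Rebuilding a suffix of levels follows Banihashem et al. (2026). The low-probability background solution follows Alaluf et al. (2022).
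- Growing a core until it stops capturing optimal elements follows Barbosa et al. (2016).
- For unknown deletion orders, we combine reweighting (Clarkson, 1995; Bernstein et al., 2020) with sampling inversely to marginal gain (Zhang et al., 2022).
- The minimization structure uses distance labels (Iwata & Orlin, 2009), truncated marginals (Graur et al., 2023), and binary search for changed marginals (Chakrabarty et al., 2017; Axelrod et al., 2020).

### 1.2. Preliminaries

**Definition 1** (Submodular function). *Write $f(S\mid T)=f(S\cup T)-f(T)$. A function $f:2^V\to\mathbb R_{\ge0}$ is submodular if $f(e\mid S)\ge f(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. It is monotone if all marginals are nonnegative.*

An oblivious adversary fixes a sequence of updates in which each element is inserted at most once. Let $V_t$ be the active set after update $t$, and let $OPT_t=\max\{f(S):S\subseteq V_t,\ |S|\le k\}$. The algorithm knows a bound $n\ge\max\{3,k,|V_t|\}$. It may query $f$ on any set of elements inserted so far.

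**Definition 2** (Lifetime). *For $L\le n$, a sequence is $L$-lived if an element inserted by update $i$ is not deleted before update $i+L$. A sliding window keeps the $n$ most recent elements, so it is $n$-lived. The amortized query complexity is the number of queries divided by the number of updates, over sequences with at least $L$ updates.*

The algorithm knows $L$. The multilinear extension $F(y)$ is the expected value of $f$ on a set that contains each $e$ independently with probability $y_e$. We write $|y|=\sum_e y_e$, $a^+=\max(a,0)$, $a^-=\max(-a,0)$, and $(y\oplus z)_e=1-(1-y_e)(1-z_e)$.

**Fact 3.** *Let $f$ be nonnegative and submodular.*

*(a) If a random set $R$ contains each element with probability at most $p$, then $\mathbb Ef(S\cup R)$ and $\mathbb Ef(S\setminus R)$ are both at least $(1-p)f(S)$.*

*(b) $\nabla F$ is nonincreasing, and $F$ is concave along nonnegative directions. Hence $F(py)\ge pF(y)$ for $p\in[0,1]$, and $\sum_e(1-y_e)(\partial_eF(y))^-\le F(y)$.*

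*(c) If $|y|\le k$, one can sample, without access to $f$, a set $S$ with $|S|\le k$ and $\mathbb Ef(S)\ge F(y)$.*

Part (a) is Lemma 2.2 of Buchbinder et al. (2014), applied to $f(S\cup\cdot)$ and $f(S\setminus\cdot)$. For the last claim of (b), raise every coordinate with negative derivative to $1$ and use nonnegativity. Part (c) is randomized pipage or swap rounding (Chekuri et al., 2010).

Let $\Gamma=1/\alpha=1+2/\sqrt3$. Call $r\in[0,1]$ *small* if $r\le1-\sqrt3/2$, and *large* otherwise. Put $h(r)=1-e^{-r}$ for small $r$, and $h(r)=r/(r+\sqrt3/2)$ for large $r$. Then $h(r)\le r$. Scalar maps act on vectors coordinatewise.

**Theorem 4** (Aggarwal & Du, 2026, Theorem 4.2, Lemma 4.1 and Equation (26)). *Let $G$ be the multilinear extension of a nonnegative submodular function, and let $x$ be a point of the cube. List the large coordinates by nonincreasing $\max(x_e,1-x_e)$, followed by the small coordinates by nonincreasing $x_e$, breaking ties by index. Let $d_e$ be the marginal of $e$ with respect to its predecessors in this list. Then*
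$$G(o)\le\Gamma G(h(x))+\langle g,o-x\rangle\quad\text{for every point }o\text{ of the cube},$$
*where the vector $g$ has the following explicit form.*

*(i) For large $x_e$, $g_e$ is a convex combination of derivatives $\partial_eG(y)$ at points that satisfy $y_j\le x_j$ for all small $x_j$.*

*(ii) For small $x_e$,*
$$g_e=d_e+\int e^{-sx_e}\big(\partial_eG(Y(x))-d_e\big)\,d\mu(s,Y)-\int_0^1\omega(s)\,\nu_e(s)\,ds.$$
*Here $\mu$ is a fixed nonnegative measure of mass $\bar\rho=8/\sqrt3-3\in(1,2)$. It is supported on pairs in which $s\in(0,1]$ and $Y:[0,1]\to[0,1]$ satisfies $Y(r)=1-e^{-sr}$ for small $r$. The fixed function $\omega\ge0$ has integral at most $1$.*

*To define $\nu$, set the large coordinates to $1$ and each small coordinate $j$ to $1-e^{-sx_j}$. Raise the small coordinates to $1$ in list order. Then $\nu_e(s)$ is the change in $G(y)-\langle d,y\rangle$ when $e$ is raised.*

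For comparison with their notation, (i) is $d+g_L$, and (ii) is $d+g_S$ after summation by parts. The measure $\mu$ has density $\dot\phi_q$ on the map that sends a large $r$ to $h(r)$ if $\max(r,1-r)>q$, and to $1$ otherwise. It has weights $\phi_{1/2}+\chi$ and $-\chi$ on the maps that send every large $r$ to $h(r)$ and to $0$, respectively. These weights are nonnegative by their Lemma 4.1, and they add up to their $\rho(s)$.

## 2. Dynamic Algorithm

**Setting.** We take $\epsilon$ sufficiently small, prove ratios with error $O(\epsilon)$, and then rescale $\epsilon$. We cut the sequence into *epochs* of $L$ updates and start afresh in each. Let $A$ be the elements active at the start of an epoch, and let $B$ be those inserted during it. Then $|A\cup B|\le2n$, and **no element of $B$ is deleted during the epoch**. This is our only use of lifetimes. In particular, insertion-only and deletion-only sequences are covered as single epochs.

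**Parallel Runs.** For each power $\tau\ge f(\emptyset)$ of $1+\epsilon$, a run receives the elements with $\epsilon\tau/k\le f(e\mid\emptyset)\le\tau$. Each element goes to $O(\epsilon^{-1}\log(k/\epsilon))$ runs. We write $n'$ for the number of elements that a run receives in the epoch. Each run keeps a few candidate solutions $S$, and we output the best of $\emptyset$ and the sets $S\cap V_t$.

Within a run, we scale $f$ so that $\tau=1$. To analyze time $t$, we consider the run with $OPT_t\le\tau<(1+\epsilon)OPT_t$. That run contains an active set $O$ with
$$|O|\le k,\qquad f(O)\ge1-2\epsilon.$$

**Structure of Levels.** A run executes a static procedure that accesses the ground set through dynamic subroutines. The $i$-th call is *level $i$*. Each level processes the updates and holds an answer. A *stage* of a level is a period during which its answer is unchanged. When an answer changes, we discard all later levels and resume the procedure from that point. There will be only $O_\epsilon(1)$ levels, so we can afford to multiply their numbers of stages.

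**Selecting a Batch.** The first subroutine takes a submodular function $\varphi$, a threshold $\theta>0$ and an integer quota $K$. It considers only the elements that its caller allows.

An element $e$ is *eligible* for $S$ if $\varphi(e\mid S)\ge\theta$. Otherwise, $S$ *dominates* $e$. A *chain* is a sequence in which each element is eligible for its predecessors. The *gain* of an element is its marginal with respect to those predecessors, and its *credit* is $\min(\text{gain}/\theta,K)$.

We stop a chain as soon as its total credit reaches $K$ and call it *full*. Until then it is *short*. A full chain has at most $K$ elements and gain at least $K\theta$. A short chain has at most $K-1$ elements and gain below $K\theta$.

The subroutine also uses a global parameter $\sigma\le\epsilon$, fixed below.

---

**Algorithm 1** SELECT$(\varphi,\theta,K)$

*Old elements, sliding window.*

1. Build a chain greedily from the active elements of $A$, newest first.
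2. If it is full, answer with it until its last element is deleted, and then remove that element.
3. Let $D_A$ be the remaining short chain.

*Old elements, unknown deletion order.*

1. Give each active element of $A$ weight $1$. Deleted elements have weight $0$. Repeat the *trial* in steps 2–4 until $J=\lceil2\sigma^{-1}\log_2n\rceil$ chains have been recorded or no weight remains.
2. Starting from an empty chain, make $\lceil32K/\sigma\rceil$ independent draws in proportion to weight. Append an eligible draw with probability $1/\text{credit}$. Stop if the chain becomes full.
3. If the chain is full, answer with it until its deleted elements have total credit above $\sigma K$.
4. If it is short, compute its *pool*, the active elements of $A$ eligible for it. If the pool has at most a $\sigma/4$ fraction of the weight, record the chain and double the weights in the pool.
5. After the last trial, let $D_A$ be a uniformly random recorded chain, or $\emptyset$ if no weight remains.

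*New elements, once $D_A$ is defined.*

1. Build a chain $D_B$ greedily from $B$ in arrival order, starting from the empty chain.
2. While it is short, answer "blocked", with *witness* $D=D_A\cup D_B$. Once it is full, answer with it for the rest of the epoch.

---

The witness is not part of the answer, so its growth does not start a new stage.

**Construction of Levels: Monotone Functions.** Write $k=K_1+\dots+K_\ell$ with $\ell\le\lceil1/\epsilon\rceil$ and $1\le K_i\le\lceil\epsilon k\rceil$. A short chain for quota $1$ is empty, and any larger quota $K_i$ is at most $2\epsilon k$. For these quotas, therefore,
$$\text{the two chains of a witness have total gain at most }4\epsilon k\theta.\tag{1}$$

A run that has received at most $k$ elements uses all of them as its candidate. Otherwise, it executes the following procedure with $\sigma=\epsilon$.

---

**Algorithm 2** MONOTONE

1. $S\leftarrow\emptyset$ and $v\leftarrow1-8\epsilon$.
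2. For $i=1,\dots,\ell$, as long as $f(S)<v$, call SELECT$(f(S\cup\cdot),(v-f(S))/k,K_i)$. Stop if it is blocked, and otherwise add its chain to $S$.
3. Use $S$ as the candidate.

---

**Finding Harmful Sets.** In the non-monotone case, each run first discards every element independently with probability $\epsilon$. Let $U$ be the set of elements that it retains during the epoch.

Given $W\subseteq U$, the next subroutine maintains a small set $W^*$ such that no $k$ elements outside $W\cup W^*$ can noticeably reduce $f(W)$. It handles the elements of $U\setminus W$ that are active at its creation or arrive later, and it ignores deletions. For a failure parameter $p$, put
$$\zeta=\epsilon/k,\quad \Lambda=f(W)+k,\quad q=\lceil2(\Lambda+1)/\zeta\rceil,\quad \bar\ell=\lceil8\zeta^{-1}\ln(4n)\rceil.$$

---

**Algorithm 3** CLOSURE$(W)$

1. Give each element a counter $\ell_e$, initially $0$. Keep $q$ lists of all the elements. List $j\in\{0,\dots,q-1\}$ is sorted by decreasing *height* $\lfloor(\ell_e+j)/q\rfloor$, with ties in arrival order.
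2. The *entry* of $e$ in a list is $\max\{-\Lambda,\ f(e\mid W\cup\text{predecessors of }e)\}$. Store each entry when $e$ arrives. To *refresh* an entry is to recompute its stored value.
3. While some $e$ with $\ell_e<q\bar\ell$ has average stored entry below $-\zeta$:
   - Increment $\ell_e$. This raises its height in one list. Move it forward there and refresh its entry.
   - Represent the decreases in the untruncated marginals of the overtaken elements by consecutive intervals of those lengths.
   - Draw a Poisson process of rate $\zeta^{-1}\ln(1/p)$ on these intervals, and refresh every entry whose interval is hit.
4. Maintain $W^*=\{e:\ell_e=q\bar\ell\}$.

---

**Construction of Levels: Non-monotone Functions.** We describe the algorithm with exact derivatives and treat sampling at the end of Section 3. To *propose* a point $w$ means to round $w/(1+5\epsilon)$ by Fact 3(c) and keep the result as a candidate.

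---

**Algorithm 4** NONMONOTONE

1. $H\leftarrow\emptyset$. For $i=1,\dots,\ell$, call SELECT$(S\mapsto F(\epsilon\mathbf 1_{H\cup S}),1/k,K_i)$ and add its chain to $H$, stopping at the first blocked call.
2. If no call is blocked, propose $\epsilon\mathbf 1_H$ and stop.
3. Add the witness $D$ to $H$, and let $C_1=H\cap V_t$. This step is a level of its own. It starts a new stage whenever $D$ grows or an element of $H$ is deleted.
4. For $i=1,\dots,\lceil\epsilon^{-2}\rceil$, let $C_{i+1}\leftarrow$ PHASE$(C_i,c_i)$.

---

Here $c_i=O_\epsilon(1)$ is a bound on $|C_i|/k$. We take $c_1=3$, and Lemma 12 gives the later values.

Let $u=1/(\epsilon k)$. An element $e\in U\setminus H$ is *light* if $\partial_eF(\epsilon\mathbf 1_H)\le u$, and we then set $u_e=u$. For $e\in H$, let $u_e\ge u$ be its gain divided by $\epsilon$. The light elements and the elements of $H$ are *usable*. We write $u(S)=\sum_{e\in S}u_e$.

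The phases work on usable elements, with the function
$$\tilde F(y)=F\big(\epsilon\mathbf 1_H\oplus(1-\epsilon)y\big),\qquad\tilde f(S)=\tilde F(\mathbf 1_S).$$
The set function $\tilde f$ is nonnegative and submodular, and $\tilde F$ is its multilinear extension.

A phase with core $C$ and bound $c\ge3$ uses the parameters
$$\delta=\epsilon^3/c,\quad K=\lceil\epsilon^2k\rceil,\quad I=\Theta\big(\epsilon^{-4}\delta^{-1}\big),\quad M=\Theta\big(cI\epsilon^{-3}\big),\quad T=\Theta\big(M^2c^2\epsilon^{-4}\big),$$
with sufficiently large absolute constants. We set $\sigma=\epsilon^2/I$ for the largest $I$ of any phase.

The state of a phase lies in $\mathcal X=\{x\in[\delta,1]^C:|x|\le(1+\epsilon)k\}$. Given $x$, a set $N\subseteq C$ of excluded elements, and a set $Z$ of light elements outside $C$, define
$$a=1-e^{-s\delta},\qquad y_Z=\big(Y(x_{C\setminus N}),\ a\mathbf 1_Z\big),\qquad\varphi(Z)=\int\frac{\tilde F(y_Z)-\tilde F(y_\emptyset)}{a}\,d\mu(s,Y).$$
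Unlisted coordinates are zero. The function $\varphi$ is submodular, and by multilinearity
$$\varphi(e\mid Z\setminus e)=\int\partial_e\tilde F(y_Z)\,d\mu.\tag{2}$$

---

**Algorithm 5** PHASE$(C,c)$

1. $x\leftarrow\delta\mathbf 1_C$ and $W\leftarrow H\cup C$. Perform $T$ *rounds*, each consisting of steps 2–8.
2. $Z,N\leftarrow\emptyset$, $\ b\leftarrow(1+\epsilon)k-|x|$, and $m\leftarrow\lfloor b/\delta\rfloor+1$.
3. Add to $N$ every $e\in C$ with $\partial_e\tilde F(\mathbf 1_C+\delta\mathbf 1_Z)<-Mu_e$.
4. While $|Z|>m$, remove an element that minimizes $\varphi(e\mid Z\setminus e)$. Set $\lambda=(\min_{e\in Z}\varphi(e\mid Z\setminus e))^+$ if $|Z|=m$, and $\lambda=0$ otherwise.
5. Call SELECT$(\varphi(Z\cup\cdot),\lambda+\epsilon/k,K)$ on the light elements outside $C\cup Z$. If it gives a chain, add the chain to $Z$ and return to step 3.
6. Let $y=h(x_{C\setminus N},\delta\mathbf 1_Z)$. Propose $\epsilon\mathbf 1_H\oplus(1-\epsilon)y$, and add $Z$ to $W$.
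7. Let $g$ be the vector of Theorem 4 for $\tilde F$ on $(C\setminus N)\cup Z$ at the point $(x_{C\setminus N},\delta\mathbf 1_Z)$, with $Z$ indexed last. Set $r_e=g_e-\lambda$ on $C\setminus N$ and $r_e=-\lambda$ on $N$.
8. Add $r_e/(9M\sqrt T\,u_e)$ to each $x_e$. Project onto $\mathcal X$ in the norm $\|v\|^2=\sum_eu_ev_e^2$.
9. After the last round, call CLOSURE$(W)$ and answer with the active usable elements of $W\cup W^*$. Replace this answer only when it differs from the current such set in more than $\epsilon^2k$ elements.

---

Since $|H|\le3k$ and $|y|\le|x|+\delta m\le(1+2\epsilon)k$, every proposed point has mass at most $(1+5\epsilon)k$. All candidates are therefore feasible.

## 3. Analysis

We prove the following two theorems.

**Theorem 5.** *For every fixed $\epsilon>0$, there is a randomized algorithm that, for any nonnegative submodular $f$ and any $L$-lived sequence, maintains a feasible $S_t$ with*
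$$\mathbb Ef(S_t)\ge(2\sqrt3-3-\epsilon)\,OPT_t\quad\text{for every }t.$$
*It makes $\frac nL k^{O(1)}(\log n)^{O_\epsilon(1)}$ amortized queries. On a sliding window, it makes $O_\epsilon(1)\cdot(k\log n)^{O(1)}$. Exponents written $O(1)$ do not depend on $\epsilon$.*

**Theorem 6.** *For monotone $f$ and any $L$-lived sequence, one can maintain a feasible $S_t$ that always satisfies $f(S_t)\ge(1-1/e-\epsilon)OPT_t$, with $\frac nL(\epsilon^{-1}\log n)^{O(1/\epsilon)}$ expected amortized queries. On a sliding window, the algorithm is deterministic and makes $2^{O(1/\epsilon)}\log(2k)$ amortized queries.*

**The Subroutines.**

**Lemma 7.** *SELECT has the following properties.*

*(a) While it answers with a chain, at most $\sigma K$ elements of that chain are deleted, and their total gain is at most $\sigma K\theta$.*

*(b) While it is blocked, each active allowed element is dominated by $D$ with probability at least $1-\sigma$ over the final choice of $D_A$.*

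*(c) On a sliding window, it has at most three stages and evaluates $O(n')$ marginals. In general, it has $O(\sigma^{-2}\log n)$ stages and evaluates $O(\sigma^{-3}(n'+K)\log n)$ marginals in expectation.*

*Proof.* Elements of $B$ are never deleted. While $D_B$ is short, it dominates every allowed element of $B$. It remains to treat $A$.

On a sliding window, the last element of the chain is its oldest, so it is deleted first. At that moment, every surviving element of $A$ has been scanned, and so is dominated by $D_A$. This proves all three claims for windows.

For an unknown order, (a) follows from step 3. Credits are at least $1$, and credits below $K$ are not truncated.

For (b), suppose that an active element belonged to the pools of $r$ recorded chains. Its weight satisfies $2^r\le n(1+\sigma/4)^J$, which gives $r\le\sigma J$.

For (c), consider one trial. An eligible draw contributes credit $1$ in expectation, and the total credit is below $2K$. If the chain ends short, its final pool was eligible at every draw. Let $X$ be the weight fraction of that pool, with $X=0$ for a full chain. Then $\mathbb EX\le2K/\lceil32K/\sigma\rceil\le\sigma/16$, so $\Pr[X>\sigma/4]\le1/4$.

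Now order the active elements of $A$ by deletion time, and take the longest prefix whose weight fraction is at most $\sigma^2/132$. There are at most $33K/\sigma$ draws, so this prefix receives expected credit at most $\sigma K/4$. It receives more than $\sigma K$ with probability at most $1/4$.

Hence, with probability at least $1/2$, the trial records a chain, lasts until the epoch ends, or lasts until the total weight has shrunk by a factor $1-\sigma^2/132$. The weight starts at most $n$ and is at least $1$ while positive. All doublings together multiply it by $n^{O(1)}$. The expected number of trials is therefore $O(\sigma^{-2}\log n)$, and each evaluates $O(n'+K/\sigma)$ marginals. □

**Lemma 8.** *In CLOSURE$(W)$, the set $W^*$ only grows, and $|W^*|\le4f(W)k/\epsilon$. Except with probability $p$ times the expected number of entry computations, the following holds at all times: every set $S$ of at most $k$ handled elements outside $W^*$ has $f(S\mid W)\ge-2\epsilon$.*

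*Given $U$, the expected number of queries is $\mathrm{poly}(k,f(W),\epsilon^{-1},\log(n/p))\cdot\beta(U)$, where*
$$\beta(U)=\sum_{e\in U}\big(1+f(e\mid U\setminus e)^-\big)\qquad\text{and}\qquad\mathbb E\beta(U)=O(n'/\epsilon).$$

*Proof.* Entries lie in $[-\Lambda,1]$. An entry can increase only when its own element moves, and it is then refreshed. Thus stored values are upper bounds on true values. An increment of $\ell_e$ changes the average entry of $e$ by at most $(\Lambda+1)/q\le\zeta/2$. Consequently, every element with $\ell_e>0$ has true average entry at most $-\zeta/2$.

*Size.* Let $n_i$ count the elements with $\ell_e\ge iq$. Fix $i\ge1$. In each list, the elements of height at least $i$ form a prefix. Their entries sum to at least the marginal of that prefix given $W$, which is at least $-f(W)$. The prefix contains all elements counted by $n_i$, and only elements counted by $n_{i-1}$. Averaging over the lists gives
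$$-f(W)\le-\tfrac\zeta2n_i+(n_{i-1}-n_i).$$
If $n_{\bar\ell}>4f(W)/\zeta$, then $n_{i-1}\ge(1+\zeta/4)n_i$ for all $1\le i\le\bar\ell$. This gives $n_0>2n$, a contradiction.

*Guarantee.* In each list, $f(S\mid W)$ is at least the sum of the entries of $S$. If no entry is truncated, this is submodularity. Otherwise, the sum is at most $-\Lambda+k=-f(W)$.

After an entry is computed, the probability that its next $\zeta$ units of decrease contain no Poisson point is at most $p$. If this never happens, all stored values are within $\zeta$ of the true values. Every element outside $W^*$ then has true average entry at least $-2\zeta$. Averaging over the lists gives $f(S\mid W)\ge-2\zeta k=-2\epsilon$.

*Queries.* Suppose that $e$ overtakes $v_1,\dots,v_r$, and let $P$ consist of $W$ and the predecessors of $v_1$. The first $i$ decreases sum to
$$f(e\mid P)-f(e\mid P\cup\{v_1,\dots,v_i\}).$$
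So each Poisson point can be located by binary search with $O(\log n)$ queries. The total length of the intervals is at most $1+f(e\mid U\setminus e)^-$, and $e$ moves at most $q\bar\ell$ times. This proves the query bound.

Finally, $U\setminus e$ is independent of whether $e$ is retained. Summing over the elements of the run,
$$\mathbb E\sum_{e\in U}f(e\mid U\setminus e)^-=\frac{1-\epsilon}\epsilon\,\mathbb E\sum_{e\notin U}f(e\mid U)^-\le\frac{\mathbb Ef(U)}\epsilon\le\frac{n'+1}\epsilon.\qquad□$$

**Approximation Guarantee.** Fix a time $t$, together with the run and the set $O$ chosen in Section 2.

**Lemma 9.** *Algorithm 2 satisfies $f(S\cap V_t)\ge1-1/e-O(\epsilon)$.*

*Proof.* Suppose that a call is blocked at time $t$. Let $O'$ be the elements of $O$ dominated by its witness. By monotonicity and (1),
$$f(O')\le f(S\cup D)+k\theta\le v+4\epsilon=1-4\epsilon.$$
But Lemma 7(b) and Fact 3(a) give $\mathbb Ef(O')\ge(1-\epsilon)(1-2\epsilon)$ over the choice of $D_A$. This is a contradiction.

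So no call is blocked, and call $i$ multiplies $v-f(S)$ by at most $1-K_i/k\le e^{-K_i/k}$. At the end, $f(S)\ge(1-1/e)v$. By Lemma 7(a), removing the deleted elements costs at most $\sum_i\sigma K_i/k=\epsilon$. □

We turn to Algorithm 4, and suppose for now that it reaches step 3.

**Lemma 10.** *For points $y$ and sets $S$ supported on usable elements:*

*(a) $\partial_e\tilde F(y)\le u_e$ for every usable $e$, $\ u(H)\le3/\epsilon$, and $\tilde F(y)\le(4+|y|/k)/\epsilon$;*

*(b) $\tilde f(S)\ge(1-2\epsilon)f(S)$;*

*(c) $\sum_e(\partial_e\tilde F(y))^-\le\tilde F(y)/\epsilon$.*

*Proof.* Put $w=\epsilon\mathbf 1_H\oplus(1-\epsilon)y$. Then $\partial_e\tilde F(y)=(1-\epsilon)(1-\epsilon\mathbf 1_H(e))\,\partial_eF(w)$. Since $w\ge\epsilon\mathbf 1_H$, this is at most $u_e$.

Each element of $H$ has gain at most $\epsilon$, so full chain $i$ has gain at most $K_i/k+\epsilon$. Together with (1), the total gain of $H$ is at most $3$. Hence $u(H)\le3/\epsilon$ and $\tilde F(0)\le4$, and (a) follows.

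Part (b) follows from the two bounds of Fact 3(a). Part (c) follows from Fact 3(b), because $1-w_e\ge\epsilon(1-\epsilon\mathbf 1_H(e))$. □

The vector in Theorem 4 has terms of both signs, which a greedy subroutine cannot control. The next lemma shows that, outside the core, only the terms that make up $\varphi$ matter, provided that the outside part of the optimum is harmless. Write $\Delta(S\mid y)=\tilde F(y\oplus\mathbf 1_S)-\tilde F(y)$.

**Lemma 11.** *Consider steps 6–7 of a round, and put $C'=C\setminus N$. Let $P\subseteq C'$. Let $Q$ be a set of usable elements, disjoint from $C'\cup Z$, with $\tilde f(Q\mid C'\cup Z)\ge-2\epsilon$. Then*
$$\tilde f(P\cup Q)\le\Gamma\tilde F(y)+\sum_{e\in C'}g_e(\mathbf 1_P(e)-x_e)+\int\Delta(Q\mid y_Z)\,d\mu-\delta\sum_{e\in Z}\int(1-a)\,\partial_e\tilde F(y_Z)\,d\mu+O(\epsilon).$$

*Proof.* Merge $Q$ into one element $*$, which preserves submodularity, and let $G_0$ be the resulting multilinear extension. At the point $\hat x=(x_{C'},\delta\mathbf 1_Z,0)$, the list of Theorem 4 is $C'$, then $Z$, then $*$. Let $d$ be the marginals of $G_0$ along this list. Then
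$$d_*\ge-2\epsilon,\qquad d(Z)=\tilde f(Z\mid C')\ge-\tilde f(C').$$
Define $G(v)=G_0(v)-\sum_{e\in Z}d_ev_e+2\epsilon$. By submodularity, every set $S$ satisfies
$$G(\mathbf 1_S)\ge\tilde f(S\cap C')+d_*\mathbf 1_S(*)+2\epsilon\ge0.\tag{3}$$
So Theorem 4 applies to $G$ at $\hat x$, with $o=\mathbf 1_{P\cup\{*\}}$. Call its vector $\hat g$. The list marginals of $G$ are zero on $Z$ and unchanged elsewhere. We consider the three blocks of $\hat g$ in turn.

*The core.* On $C'$ we have $\hat g=g$. These coordinates use only derivatives in $C'$, at points where $*$ is zero.

*The merged element.* Since $*$ is last and $\hat x_*=0$, we have $\nu_*=0$. Thus
$$\hat g_*=\int\Delta(Q\mid y_Z)\,d\mu-(\bar\rho-1)d_*\le\int\Delta(Q\mid y_Z)\,d\mu+2\epsilon.$$

*The set $Z$.* The terms $\nu_e(s)$ telescope to $G(\mathbf 1_{C'\cup Z})-G(\mathbf 1_{C'}+a\mathbf 1_Z)$. The first value equals $\tilde f(C')+2\epsilon$, and by (3) the second is at least that. So their sum is nonpositive. With $\rho'=\int(1-a)\,d\mu\le2$, we get
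$$\sum_{e\in Z}\hat g_e\ge\sum_{e\in Z}\int(1-a)\,\partial_e\tilde F(y_Z)\,d\mu-\rho'd(Z).$$

Also, $G(h(\hat x))=\tilde F(y)-h(\delta)d(Z)+2\epsilon$. Substituting into Theorem 4 gives the claimed inequality with the extra term $-(\Gamma h(\delta)-\delta\rho')\,d(Z)$. The factor $\Gamma h(\delta)-\delta\rho'$ lies in $[0,3\delta]$. The extra term is therefore at most $3\delta\tilde f(C')=O(\epsilon)$, by Lemma 10(a). □

**Lemma 12.** *Each round makes at most $I$ calls to SELECT and ends with $u(N)\le\epsilon$. For every $o\in\mathcal X$, the average of $\langle r,o-x\rangle$ over the rounds of a phase is at most $\epsilon$. In every round, $\sum_{e\in C\setminus N}|g_e|=O(c/\epsilon^2)$. Finally, we may take $c_{i+1}=\mathrm{poly}(c_i/\epsilon)$.*

*Proof.* Consider the potential $\varphi(Z)+K\lambda$ after step 4. It starts at $0$. By (2), all marginals of $\varphi$ are at most $2u$, so the potential is at most $2u(m+K)=O(1/(\epsilon\delta))$.

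A full chain raises $\varphi(Z)$ by at least $K\lambda+\epsilon^3$. Enlarging $N$ cannot decrease $\varphi(Z)$, by submodularity and because $Y$ acts coordinatewise. Step 4 then removes at most $K$ elements. Removals only increase the remaining marginals, so each removal costs at most the new value of $\lambda$. The potential thus grows by at least $\epsilon^3$ per full chain, which gives the bound $I$.

By Lemma 10(a) and (c), the negative derivatives at $\mathbf 1_C+\delta\mathbf 1_Z$ have total size $O(c/\epsilon^2)$. Each execution of step 3 therefore adds $O(c/(\epsilon^2M))$ to $u(N)$. By the choice of $M$, we have $u(N)\le\epsilon$.

The set $Z$ comes last in the list of Theorem 4. So for $e\in C\setminus N$, the number $g_e$ is a combination of derivatives $\partial_e\tilde F$ at points below $\mathbf 1_C+\delta\mathbf 1_Z$, with total absolute weight at most $7$. Hence
$$|g_e|\le7\max\big\{u_e,\ (\partial_e\tilde F(\mathbf 1_C+\delta\mathbf 1_Z))^-\big\}\le7Mu_e.$$
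The first inequality gives the bound on $\sum|g_e|$. The second, with $\lambda\le2u$, gives $|r_e|\le9Mu_e$.

Step 8 is online gradient ascent. In its norm, the domain has diameter at most $\sqrt{u(C)}$, and the gradients $(r_e/u_e)_e$ have length at most $9M\sqrt{u(C)}$. The standard regret bound (Zinkevich, 2003) is then $9Mu(C)\sqrt T$. This is at most $\epsilon T$, since $u(C)\le2c/\epsilon$.

Finally, $|W|\le(3+c+3T/\delta)k$. Lemma 10(a) and (b) give $f(W)=O((1+|W|/k)/\epsilon)$, and Lemma 8 bounds $|W^*|$. □

**Lemma 13.** *Let $O'$ be the usable elements of $O$, and suppose that the guarantee of Lemma 8 holds for all current calls. Then some round of some current phase has $\tilde F(y)\ge\alpha f(O')-O(\epsilon)$.*

*Proof.* The sets $O'\cap C_i$ increase with $i$, because $O'$ is active. So some phase has $|O'\cap(C_{i+1}\setminus C_i)|\le\epsilon^2k$. Fix this phase, and put
$$O_C=O'\cap C,\qquad Q=O'\setminus(W\cup W^*),\qquad o=\max(\mathbf 1_{O_C},\delta\mathbf 1_C)\in\mathcal X.$$
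By step 9, at most $2\epsilon^2k$ elements of $O'$ lie outside $O_C\cup Q$, and all of them are light.

Fix a round and let $P=O_C\setminus N$. Lemmas 10 and 12 give
$$\tilde f(P\cup Q)\ge\tilde f(O')-3\epsilon\ge f(O')-O(\epsilon).$$
The marginal $\tilde f(Q\mid C'\cup Z)$ is an average of terms $f(Q_0\mid W_0)$ with $Q_0\subseteq Q$ and $W_0\subseteq W$. Each term is at least $f(Q_0\mid W)\ge-2\epsilon$. Thus Lemma 11 applies, and we bound its two integral terms.

*The term for $Q$.* The last call of the round is blocked, and its choice of $D_A$ does not affect the algorithm. By Lemma 7(b), we can choose a witness $D$ that dominates all but $\sigma k$ elements of $Q$. It has $|D|\le2(K-1)\le2\epsilon^2k$, so $u(D)\le2\epsilon$.

Put $Q'=Q\setminus D$. Fact 3(a) and Lemma 10(a) give
$$\tilde F(y_{Z\cup D}\oplus\mathbf 1_{Q'})\ge(1-\delta)\tilde F(y_Z\oplus\mathbf 1_{Q'}),\qquad\tilde F(y_{Z\cup D})\le\tilde F(y_Z)+2\epsilon.$$
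All these values are $O(c/\epsilon)$, so
$$\Delta(Q\mid y_Z)\le\Delta(Q'\mid y_Z)+2\epsilon\le\Delta(Q'\mid y_{Z\cup D})+O(\epsilon).$$
Integrating, and using submodularity and (2),
$$\int\Delta(Q\mid y_Z)\,d\mu\le\sum_{e\in Q'}\varphi(e\mid Z\cup D)+O(\epsilon)\le\Big(\lambda+\frac\epsilon k\Big)|Q|+2u\sigma k+O(\epsilon)=\lambda|Q|+O(\epsilon).$$

*The term for $Z$.* We have $a\,\partial_e\tilde F\le\delta u$ and $\delta|Z|\le2k$. Therefore
$$\delta\sum_{e\in Z}\int(1-a)\,\partial_e\tilde F(y_Z)\,d\mu\ge\delta\sum_{e\in Z}\varphi(e\mid Z\setminus e)-O(\epsilon)\ge\lambda b-O(\epsilon).$$
If $\lambda>0$, the last step uses $\delta|Z|=\delta m\ge b$. If $\lambda=0$, it uses Lemma 10(c), which bounds the negative contributions by $O(\delta c/\epsilon^2)=O(\epsilon)$.

Since $|Q|\le k-|O_C|$ and $|o|\le|O_C|+\epsilon k$, we have $|Q|-b\le|x|-|o|$. Replacing $\mathbf 1_P$ by $o$ on $C'$ costs at most $\delta\sum|g_e|=O(\epsilon)$. Lemma 11 now yields
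$$f(O')\le\Gamma\tilde F(y)+\langle r,o-x\rangle+O(\epsilon).$$
The point $o$ is the same in every round. Averaging over the rounds and applying Lemma 12 completes the proof. □

**Lemma 14.** *Suppose that the guarantee of Lemma 8 holds for all calls with probability at least $1-\epsilon$. Then $\mathbb Ef(S_t)\ge\alpha-O(\epsilon)$.*

*Proof.* If Algorithm 4 stops at step 2, then $F(\epsilon\mathbf 1_H)\ge\sum_iK_i/k=1$. Otherwise, Lemma 7(b) shows that each element of $O\cap U$ is usable with probability at least $1-\sigma$ over the choice of $D_A$. Fact 3(a) then gives $\mathbb Ef(O')\ge(1-\sigma)f(O\cap U)$ over this choice. It also gives $\mathbb Ef(O\cap U)\ge(1-\epsilon)f(O)$. By Lemma 13, the best proposed point $w$ has $\mathbb EF(w)\ge\alpha-O(\epsilon)$.

It remains to remove the deleted elements. Those in the support of $y$ are light. At most $\epsilon^2k$ of them lie in $C$, and at most $I\sigma K\le\epsilon^2k$ lie in $Z$. Setting their coordinates to zero costs at most $2\epsilon$.

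Next, remove the deleted elements of $H$ in the reverse of the order in which they were added. Each costs at most its gain. By Lemma 7(a) and (1), these gains total at most $\sigma+4\epsilon$.

Finally, Fact 3(b) and (c), applied to $S\mapsto f(S\cap V_t)$, show that scaling and rounding lose only $O(\epsilon)$. □

**Query Complexity.** The bounds of Lemma 7(c) hold conditionally on everything that precedes a call, and discarding a level only shortens its life. Each stage of level $i$ creates at most one instance of level $i+1$. Hence the expected number of instances of a level is at most the product of the stage bounds of the earlier levels.

*Proof of Theorem 6.* There are at most $\lceil1/\epsilon\rceil$ levels, and they are built only when $n'>k$. A run therefore costs $2^{O(1/\epsilon)}n'$ queries per epoch on a sliding window. In general, it costs $(\epsilon^{-1}\log n)^{O(1/\epsilon)}n'$ in expectation. These bounds also cover re-evaluating the candidate whenever it changes or loses an element.

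The values $n'$ sum to $O(n\epsilon^{-1}\log(k/\epsilon))$ over all runs, and an epoch has $L$ updates. Lemma 9 gives the ratio. □

*Proof of Theorem 5.* By Lemma 12, there are $O_\epsilon(1)$ levels. Step 3 of Algorithm 4 is a single level with $O(k)$ stages. Step 9 of a phase has $O_\epsilon(1)$ stages, because each of $O_\epsilon(k)$ elements enters and leaves the tracked set at most once. All other levels are calls to SELECT.

Given $U$, the expected total number of instances is thus $O_\epsilon(k)$ on a sliding window, and $k(\log n)^{O_\epsilon(1)}$ in general. Between consecutive calls, the procedure evaluates $O_\epsilon(k^2)$ derivatives or averages of derivatives. Testing whether an element is light takes one more evaluation per instance.

Each such quantity is an explicit expectation of marginals of $f$ on sets of size $O_\epsilon(k)$, with bounded weights. These marginals are $O_\epsilon(k)$ in absolute value. By Hoeffding's inequality, $O_\epsilon(k^4\log(1/p))$ samples give error at most $\xi=\xi_0/k$ except with probability $p$. Here $\xi_0>0$ is a sufficiently small constant that depends on $\epsilon$.

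Errors of this size are harmless.

- SELECT decides eligibility and credits from the estimates, and it defines the pool by an estimate of at least $\theta+2\xi$. A pool element would still have been eligible at every earlier draw. So Lemma 7 holds, with dominated elements having marginal below $\theta+3\xi$.
- The derivative bounds of Lemmas 10 and 12 change by at most a factor of $2$.
- The progress in Lemma 12 drops by $O(K\xi)\le\epsilon^3/2$.
- Every other inequality sums $O_\epsilon(k)$ estimates, and so changes by $O(\epsilon)$.

Consider the idealized execution in which each inaccurate estimate is replaced by the exact value. By Lemmas 7 and 8, its expected cost per epoch, over all runs, is at most
$$\bar Q=n\,k^{O(1)}(\log n)^{O_\epsilon(1)},$$
or $\bar Q=O_\epsilon(n)\cdot(k\log n)^{O(1)}$ on a sliding window.

Take $p=n^{-O_\epsilon(1)}$ small enough that, with probability at least $1-\epsilon$, no estimate and no call to CLOSURE fails during the epoch. If the cost of an epoch exceeds $\bar Q/\epsilon$, output $\emptyset$ until the epoch ends. This enforces the query bound. By Markov's inequality, the actual and idealized executions differ with probability $O(\epsilon)$. Lemma 14 then gives the ratio. □

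## 4. Lower Bounds

Both results in this section concern monotone functions. The first shows that the factor $n/L$ is necessary.

**Theorem 15.** *Let $L\le n/2$ and $k\ge C_0\log n$, for a sufficiently large constant $C_0$. An algorithm that, with probability $2/3$, is $0.584$-approximate at all times on $L$-lived sequences needs $\Omega(n/(Lk^3))$ amortized queries.*

*Proof.* By Theorem 1.2 of Chen & Peng (2022), this guarantee requires $\Omega(n^2/k^3)$ queries in total on unrestricted sequences of length $\lfloor n/2\rfloor$. After each update of such a sequence, insert $L$ dummy elements of zero marginal value, and then delete them in the same order. The new sequence is $L$-lived, has at most $n$ active elements, and has length $O(nL)$. □

The second shows that the dependence on $1/\epsilon$ cannot be polynomial.

**Theorem 16.** *For every sufficiently small $\epsilon$, there is $k=O(\epsilon^{-2})$ such that the following holds for all sufficiently large $n$. An algorithm that guarantees $\mathbb Ef(S_t)\ge(1-1/e-\epsilon)OPT_t$ at every time on a sliding window of size $n$ needs $2^{\Omega(1/\sqrt\epsilon)}$ expected amortized queries. This holds even if it knows the update sequence and may query any set at any time.*

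We hide an optimal set, as Nemhauser & Wolsey (1978) do, and cap large queries, as Chen & Peng (2022) do. The new ingredient is a family of exponentially many windows, each of which forces a separate search through the same elements.

*Proof.* Let $c_0$ be a small absolute constant, and put
$$\eta=20\epsilon,\qquad\beta=\sqrt{c_0/\eta},\qquad m=\lfloor e^{\beta/2}\rfloor,\qquad k=3\lceil\beta^4\rceil.$$
Let $n\ge m^3$ and $q=\lfloor n/(4m)\rfloor$. The elements arrive in groups $A_1,\dots,A_m,C,B_1,\dots,B_m$, where $|A_i|=|B_i|=q$ and $|C|=n-(m+1)q\ge n/2$. The sequence has at most $2n$ updates. It passes through the windows
$$E_s=A_s\cup\dots\cup A_m\cup C\cup B_1\cup\dots\cup B_s,\qquad s=1,\dots,m.$$

*The base function.* Let $v_s(e)=1$ for $e\in E_s$, and $v_s(e)=-5$ otherwise. For $x\ge0$, define
$$\Phi(x)=\frac1\beta\ln\Big(\frac1m\sum_se^{\beta\langle v_s,x\rangle}\Big),\qquad p_s(x)=\frac{e^{\beta\langle v_s,x\rangle}}{\sum_je^{\beta\langle v_j,x\rangle}},\qquad R(x)=e^{-|x|+\eta\Phi(x)}.$$
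For $1\le i\le4$, the partial derivatives of order $i$ are $O(\beta^{i-1})$ for $\Phi$ and $O(\beta^i)$ for $p_s$.

Let $\|\Theta\|$ be the supremum of the absolute values of a function $\Theta$ and of its first and second partial derivatives. Call $\Theta$ *tame* if $\|\Theta/\gamma-1\|\le1/10$ for some constant $\gamma>0$. We have $\partial_eR=-(1\pm O(c_0))R$ and $\partial_e\partial_{e'}R=(1\pm O(c_0))R$. By the product rule, for every tame $\Theta$,
$$R\Theta\text{ is positive and nonincreasing, with nonnegative second partial derivatives.}\tag{4}$$
Taking $\Theta=1$ shows that
$$f_0(S)=\min\{1,\ 1-R(\mathbf 1_S/k)+\epsilon|S|/k\}$$
is monotone and submodular.

If $x$ is supported on a window $E_s$, then $\Phi(x)\ge|x|-1/2$. Hence every $S\subseteq E_s$ with $|S|\le k$ satisfies
$$f_0(S)\le1-e^{-1+\eta/2}+\epsilon\le1-1/e-2.5\epsilon.\tag{5}$$

*The planted function.* Choose $j\in[m]$ uniformly. Let $O$ consist of $k/3$ uniformly random elements from each of $A_j$, $B_j$ and $C$. The average of $v_s$ over $O$ is $1$ if $s=j$, and $-1$ otherwise. Therefore
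$$\frac1k\sum_{e\in O}\partial_e\Phi=2p_j-1.\tag{6}$$
Define
$$\kappa=3\big((p_j-\tfrac14)^+\big)^3,\qquad w=1-2p_j+2\kappa,\qquad d_e(x)=k\Big(1-\frac{R(x+\mathbf 1_e/k)}{R(x)}\Big).$$
We have $w\ge0$, because $3z^3-z+\frac14>0$ for $z\ge0$. The functions $\eta\kappa$, $\eta w$ and $\eta\,\partial_e\Phi$ have norm $O(\eta\beta^2)=O(c_0)$.

Moreover, $d_e=k(1-e^{-z/k})$, where $z(x)=1-\eta\int_0^1\partial_e\Phi(x+r\mathbf 1_e/k)\,dr$. The derivative bounds therefore give
$$\|d_e-(1-\eta\,\partial_e\Phi)\|=O\big((1+\eta\beta^3)/k\big)=o(\epsilon).\tag{7}$$

For $J\subseteq O$, let
$$\Theta_J=1-\frac1k\sum_{e\in J}\big(d_e+6\eta\kappa\,\mathbf 1_C(e)\big)+\frac{(|J|-1)^+}k(\eta w+\epsilon).$$
Put $\hat R(S)=(R\,\Theta_{S\cap O})(\mathbf 1_{S\setminus O}/k)$, and define
$$f_1(S)=\min\{1,\ 1-\hat R(S)+\epsilon|S|/k\}.$$

We check that $1-\hat R$, which vanishes on $\emptyset$, is monotone and submodular. For $e\in O\setminus J$,
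$$k(\Theta_J-\Theta_{J\cup e})=d_e+6\eta\kappa\,\mathbf 1_C(e)-\mathbf 1[J\ne\emptyset]\,(\eta w+\epsilon).$$
This function is tame, and it is nonincreasing in $J$. By (4), the marginal of an element of $O$ is positive and does not increase when any other element is added.

By (6), (7) and the definition of $w$, the terms of order $\eta$ in $\Theta_O-\epsilon$ cancel, and $\|\Theta_O-\epsilon\|=o(\epsilon)$. So $\Theta_O$ is tame. By telescoping, every $\Theta_J$ is a sum of tame functions. By (4), the marginal of an element outside $O$ is nonnegative and does not increase when another element outside $O$ is added.

These two cases cover all pairs of elements. Thus $f_1$ is nonnegative, monotone and submodular. Also, $O\subseteq E_j$ and $f_1(O)\ge1-\epsilon$.

*Indistinguishability.* Both functions equal $1$ on sets of size at least $k/\epsilon$. On a smaller set $S$, they can differ in only two ways.

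- The set satisfies $|S\cap O|\ge2$. This has probability at most $(k/\epsilon)^2(k/q)^2$.
- We have $S\cap O=\{e\}\subseteq C$ and $p_j(\mathbf 1_{S\setminus e}/k)>1/4$. For each $e$, at most three indices $j$ satisfy this inequality, and $O\cap C$ is independent of $j$. So this has probability at most $(k/\epsilon)(k/|C|)(3/m)$.

Since $n\ge m^3$, a fixed set distinguishes $f_0$ from $f_1$ with probability at most $\mathrm{poly}(1/\epsilon)/(nm)$.

Run the algorithm on both functions with the same random bits, and count its outputs at $E_1,\dots,E_m$ as queries. On $f_1$, its expected value at $E_j$ must be at least $(1-1/e-\epsilon)(1-\epsilon)\ge1-1/e-2\epsilon$. By (5), some query of the execution on $f_0$ must distinguish the two functions with probability at least $\epsilon/2$.

That execution is independent of $j$ and $O$. It therefore makes at least $nm/\mathrm{poly}(1/\epsilon)-m$ queries in expectation, over at most $2n$ updates. Since $m=2^{\Omega(1/\sqrt\epsilon)}$, the theorem follows. □

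## Impact Statement

This work is theoretical. It identifies update patterns under which dynamic subset selection can keep the offline guarantee. The constants in the non-monotone algorithm are far too large for direct use.
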